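\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}
\newcommand{\cH}{\mathcal H}
\newcommand{\Id}{{\rm Id}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{The optimal norm condition for global convergence of the semi-smooth Newton method for second order cone projection equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The semi-smooth Newton method for ${\rm P}_\K(x)+Tx=b$, where $\K$ is the second order cone, is known to converge from every starting point if $\|T^{-1}\|<1/2$. We prove that it does so if $\|T^{-1}\|<\sqrt3/2$, and that this constant is optimal in every dimension $n\ge3$. The convergence is R-linear, with a rate depending only on $\|T^{-1}\|$, and ultimately Q-quadratic. As consequences, the known bound on $\|T^{-1}\|$ for symmetric positive definite $T$ rises from $1$ to $3+2\sqrt3$, and the known bound on the condition number for the linear second order cone complementarity problem rises from $3$ to $7+4\sqrt3$. An example in $\R^3$ disproves the conjecture that the method converges for every symmetric positive definite $T$.
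\end{abstract}

\section{Introduction}

Let $\K:=\{(x_1,x_2)\in\R\times\R^{n-1}:\|x_2\|\le x_1\}$, $n\ge2$, be the second order cone and let ${\rm P}_\K$ be the Euclidean projection onto it. Given $T\in\R^{n\times n}$ and $b\in\R^n$, we study the equation
\begin{equation}\label{eq:main}
{\rm P}_\K(x)+Tx=b
\end{equation}
and the semi-smooth Newton method \cite{QiSun} for it, which takes the form
\begin{equation}\label{eq:newton}
[V_k+T]x^{k+1}=b,\qquad V_k\in\partial_B{\rm P}_\K(x^k),\qquad k=0,1,\ldots.
\end{equation}
Here $\partial_B$ denotes the set of limiting Jacobians. One reason to study \eqref{eq:main} is the {\it linear second order cone complementarity problem} (LSOCCP), which asks for $x$ such that
\begin{equation}\label{eq:lcp}
x\in\K,\qquad Mx+q\in\K,\qquad\langle Mx+q,x\rangle=0.
\end{equation}

For the nonnegative orthant, iteration \eqref{eq:newton} goes back to \cite{BC}. Versions for absolute value equations appear in \cite{GBRS,HHZ,Man}. For the second order cone, Bello Cruz, Ferreira, N\'emeth and Prudente \cite[Theorems 2 and 3]{BFNP} proved global Q-linear convergence when $\|T^{-1}\|<1/2$, and when $T$ is symmetric positive definite with $\|T^{-1}\|<1$. They conjectured that the norm condition can be dropped in the second case. Armijo, Bello-Cruz and Haeser extended both theorems, with the same constants, to all closed convex cones \cite[Theorems 3.2 and 3.3]{ABH24}. They also found a cycle with a positive definite matrix for the orthant \cite{ABH22}, and proved local quadratic convergence of a related method for nonlinear conic problems \cite{ABH26}.

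The aim of this paper is to find the largest constant that can replace $1/2$ for the second order cone. We show that it is $\sqrt3/2$. Below this value the unmodified iteration \eqref{eq:newton} converges for every $b$, every $x^0$ and every choice of the matrices $V_k$ (Theorem~\ref{th:main}). At this value it can fail for every $n\ge3$ (Example~\ref{ex:sharp}). We deduce wider convergence ranges for positive definite $T$ and for \eqref{eq:lcp}, and we disprove the conjecture of \cite{BFNP} (Example~\ref{ex:spd}).

The proofs in \cite{ABH24,BFNP} show that every step reduces the distance to the solution. This is false once $\|T^{-1}\|>1/2$. We compare consecutive iterates instead, and construct a merit function which does not involve $T$, $b$ or the solution. Its main term is a linear functional of $\frac23x^{k+1}-V_kx^{k+1}$. For the orthant, the Newton residuals lie in the cone, a fact that underlies the monotone convergence in \cite{BC}. For $\K$ they need not, and most of our work concerns a correction term which compensates for this.

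Sections~\ref{sec:not} and \ref{sec:proj} contain notation and properties of ${\rm P}_\K$, and Section~\ref{sec:merit} proves that the merit function decreases. The convergence theorems and the examples are in Section~\ref{sec:newton}. Section~\ref{sec:lcp} treats \eqref{eq:lcp}, and Section~\ref{sec:final} lists what remains open.

\subsection{Notations and preliminaries}\label{sec:not}

Vector norms are Euclidean and matrix norms are the induced ones. We write $x_+:={\rm P}_\K(x)$ for vectors and $\alpha^+:=\max\{\alpha,0\}$ for scalars. For $z=(z_1,z_2)\in\R\times\R^{n-1}$ put
\[
e:=(\sqrt2,0),\qquad \tr z:=\langle z,e\rangle,\qquad \lambda_1(z):=\frac{z_1+\|z_2\|}{\sqrt2},\qquad\lambda_2(z):=\frac{z_1-\|z_2\|}{\sqrt2}.
\]
Then $\tr z=\lambda_1(z)+\lambda_2(z)$ and $\|z\|^2=\lambda_1(z)^2+\lambda_2(z)^2$. The functions $\lambda_1$ and $-\lambda_2$ are sublinear, and $\|z\|\le\tr z$ for $z\in\K$.

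A {\it frame} is a pair $u=(1,w)/\sqrt2$, $v=(1,-w)/\sqrt2$ with $\|w\|=1$, so that $u+v=e$. We set $z_u:=\langle z,u\rangle$, $z_v:=\langle z,v\rangle$ and $\Pi:=\Id-uu^\top-vv^\top$. Then $z\in\K$ if and only if $z_u,z_v\ge0$ and $\|\Pi z\|^2\le2z_uz_v$. If $(\bar u,\bar v)$ is a second frame, with projector $\bar\Pi$, and $s:=\langle u,\bar v\rangle\in[0,1]$, then
\begin{equation}\label{eq:frames}
\langle v,\bar u\rangle=s,\quad \langle u,\bar u\rangle=\langle v,\bar v\rangle=1-s,\quad \Pi\bar v=-\Pi\bar u,\quad \|\Pi\bar u\|=\|\bar\Pi u\|=\sqrt{2s(1-s)}.
\end{equation}

We shall often use that $S\mapsto\sqrt{S^2+Y}-S$ is nonincreasing for $Y\ge0$, together with the following inequality.

\begin{lemma}\label{l:E}
Let $E(\kappa,p):=\kappa^2+2\kappa\sqrt{2p}+p$. If $S,X,N,\kappa,p\ge0$ and $2SX\ge pN^2$, then
\[
S^2+X^2+E(\kappa,p)N^2\le(S+\kappa N+X)^2 .
\]
\end{lemma}
\begin{proof}
Expand the square and use $S+X\ge2\sqrt{SX}\ge N\sqrt{2p}$.
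\end{proof}

Note that $E$ is concave in $p$ and that $E(\sqrt3/2,2/5)>8/3$.

\subsection{Properties of the projection mapping}\label{sec:proj}

The first lemma restates in our notation the description of $\partial_B{\rm P}_\K$ from \cite{KFF} and two of its consequences; see \cite[Lemmas 4--6]{BFNP}.

\begin{lemma}\label{l:types}
Every pair $(x,V)$ with $V\in\partial_B{\rm P}_\K(x)$ is of one of the following types, where $(u,v)$ is a frame:
\begin{itemize}
\item[\rm(I)] $x\in\K$ and $V=\Id$;
\item[\rm(II)] $x=-\ell e-tv$ with $\ell,t\ge0$, and $V=0$;
\item[\rm(III)] $x=t(\theta u-\mu v)$ with $t,\theta,\mu\ge0$ and $\theta+\mu=1$, and $V=uu^\top+\theta\Pi$.
\end{itemize}
Moreover, $\|V\|\le1$, $Vx=x_+$, and $\|y_+-Vy\|\le\|y-x\|$ for all $y\in\R^n$.
\end{lemma}

We fix one such representation for each pair, and denote by $\mathcal V$ the set of all matrices appearing in (I)--(III). The next lemma is the strong semi-smoothness of ${\rm P}_\K$, proved in \cite{CSS}.

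\begin{lemma}\label{l:semi}
For fixed $y$, we have $\|y_+-Vy\|=O(\|x-y\|^2)$ as $x\to y$, uniformly in $V\in\partial_B{\rm P}_\K(x)$.
\end{lemma}

If $x$ is produced by a Newton step with matrix $\bar V$, its residual in \eqref{eq:main} is $x_+-\bar Vx$. To describe this vector, for $m,s,\theta\in[0,1]$ and $\mu=1-\theta$ we use throughout the abbreviations
\begin{equation}\label{eq:abbr}
f:=\theta-s,\quad g:=s-\mu,\quad N:=\sqrt{2s(1-s)},\quad h:=mf+(1-m)g,\quad a:=m+h.
\end{equation}

\begin{lemma}\label{l:coord}
Let $(x,V)$ be of type {\rm(III)}, $\bar V=\bar u\bar u^\top+(1-m)\bar\Pi$, $s=\langle u,\bar v\rangle$ and $r=x_+-\bar Vx$. Then $(x_{\bar u},x_{\bar v},\|\bar\Pi x\|)=t(f,g,N)$ and
\begin{equation}\label{eq:r}
(r_u,\ r_v,\ \|\Pi r\|)=t\,\big(sa,\ s(1-a),\ |h|N\big).
\end{equation}
Formula \eqref{eq:r} also holds for $\bar V=\Id$ with $(m,s)=(0,\mu)$, and for $\bar V=0$ with $(m,s)=(1,\theta)$.
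\end{lemma}
\begin{proof}
We may take $t=1$. The first claim follows from $x=u-\mu e$ and \eqref{eq:frames}. Hence
\[
r=\theta u-(1-m)x-mf\bar u+(1-m)g\bar v,
\]
and \eqref{eq:frames} gives $r_u=s(m+h)$, $r_v=s(1-m-h)$ and $\Pi r=-h\Pi\bar u$. In the last two cases $h=0$, while $r=\mu v$ and $r=\theta u$ respectively.
\end{proof}

\begin{lemma}\label{l:apriori}
Let $(x,V)$ be of type {\rm(III)}, $\bar V\in\mathcal V$ and $r=x_+-\bar Vx$. Then $r_u\ge-t\mu^2/4$. If $\mu\le1/3$, then
\begin{equation}\label{eq:apriori}
\sqrt{12r_u^2+3r_v^2+12\|\Pi r\|^2}\le t\theta+3r_u .
\end{equation}
\end{lemma}
\begin{proof}
Take $t=1$ and use \eqref{eq:r}. Since $a=s-\mu+2m(1-s)$, we have $r_u\ge s(s-\mu)\ge-\mu^2/4$. In particular, the right side of \eqref{eq:apriori} is positive for $\mu\le1/3$.

For fixed $s$, both $a$ and $h$ are affine in $(m,\mu)$. By convexity it suffices to prove \eqref{eq:apriori} for $m\in\{0,1\}$ and $\mu\in\{0,1/3\}$. For these $m$, \eqref{eq:r} gives $\|r\|^2=\theta r_u+\mu r_v$. So the square of the right side minus the square of the left side equals
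\[
(3r_u-\theta)^2+3r_v(3r_v-4\mu).
\]
This is nonnegative if $\mu=0$. For $(m,\mu)=(0,1/3)$ it equals $(3s-2)^2[s^2+(s-1/3)^2]$. For $(m,\mu)=(1,1/3)$ we have $r_u=s(5/3-s)$ and $r_v=s(s-2/3)$. If $s\le2/3$, both terms are nonnegative. If $s\ge2/3$, the first is at least $16/9$ and the second is at least $-4/9$.
\end{proof}

\subsection{A merit function}\label{sec:merit}

For $\mu\in[0,1]$ define
\[
\beta(\mu):=\min\{4\mu,1\},\quad \omega(\mu):=\sqrt{\frac{2+\beta(\mu)}3},\quad W(\mu):=\frac{\mu(13-5\mu)}2,\quad U(\mu):=1-\mu-\frac34\mu^2 .
\]
For a pair of type (II) define
\[
\Phi(\varrho):=\min\{\varrho,\ell\}+\min_{i=1,2,3}\{c_i(\varrho-\ell)^++\epsilon_it\},\qquad\varrho\ge0,
\]
where $(c_1,c_2,c_3):=(1.24,\,1.07,\,0.84)$ and $(\epsilon_1,\epsilon_2,\epsilon_3):=(0,\,0.024,\,0.15)$. For a pair of type (III) define
\[
G(r):=\sqrt{4r_u^2+r_v^2+(1+\theta)^2\|\Pi r\|^2}.
\]
The correction term and the merit function are
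\begin{gather*}
\cH(x,V,r):=\begin{cases}
\sqrt{8/3}\,\|r\|-2\tr r&\text{for type (I)},\\
\Phi(\|r\|)-\tr r&\text{for type (II)},\\
\omega(\mu)G(r)-2r_u-r_v+\frac35\mu\,r_u^+&\text{for type (III)},
\end{cases}\\[4pt]
L(x,V,r):=\tr\Big(\frac23x-x_++r\Big)+\cH(x,V,r).
\end{gather*}
In all three cases $|\cH(x,V,r)|\le5\|r\|$.

To show that $L$ decreases, we bound the correction term at the new iterate by a linear expression in its coordinates. We call the coefficients $(\alpha,\chi,\kappa)$, $\kappa\ge0$, {\it admissible for} $m\in[0,1]$ if
\begin{gather}
(1-3\alpha)^2+\Big(1+\frac32\chi\Big)^2+\frac{9\kappa^2}{W(m)}\le2+\beta(m),\label{eq:A1}\\
\alpha(1-m+3\rho)-\chi m\le\frac35m\rho^+\quad\text{for all }\rho\ge-m^2/4.\label{eq:A2}
\end{gather}
For $m=0$ we require $\kappa=0$ and omit the fraction in \eqref{eq:A1}.

\begin{lemma}\label{l:adm}
The following triples are admissible for $m$:
\begin{itemize}
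\item[\rm(a)] $(0,0,\kappa)$, if $9\kappa^2\le\beta(m)W(m)$;
\item[\rm(b)] $\big(\frac m5,\frac{1-m}5,\frac{\sqrt3}2m\big)$, if $m\ge\frac15$;
\item[\rm(c)] $\big(\frac{m\chi}{U(m)},\chi,\frac m2\big)$ with $\chi=3m-\frac43$, if $m\le\frac13$;
\item[\rm(d)] $\big(-\frac1{10},-\chi_m,0.36\big)$ with $\chi_m:=\frac{12-19m}{40}$, if $\frac13\le m\le\frac59$.
\end{itemize}
\end{lemma}
\begin{proof}
Condition \eqref{eq:A2} is clear for (a) and (b). For $\alpha\le0$ it follows from $\alpha U(m)\le\chi m$. This is an equality in (c), and it holds in (d) because $4U(m)-m(12-19m)=4(1-2m)^2$. It remains to check \eqref{eq:A1}, which is clear for (a).

For (b), the left side is at most the convex function $(1-0.6m)^2+(1.3-0.3m)^2+\frac{27}{16}m$. This is below $2.65$ at $m=1/5$ and below $2.85$ at $m=1$. The right side is concave, with values $2.8$ and $3$ at these points.

For (d), the left side is convex in $m$, since $W$ is positive and concave. It is below $2.93$ at $m=1/3$ and below $2.996$ at $m=5/9$.

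For (c), we have $-3\alpha=m(4-9m)/U(m)\ge0$ and $9\kappa^2/W(m)\le0.4m$. From $(4-5m)U(m)\ge4-9m$ we get $-3\alpha\le4m-5m^2$, so the left side is at most
\[
2-0.6m+m\,(26.25m-40m^2+25m^3).
\]
On $[0,1/4]$ the bracket is increasing and less than $4.6$, which gives \eqref{eq:A1}. On $[1/4,1/3]$,
\[
0.9(1-m)U(m)-m(4-9m)\ge0.9-5.8m+9.39m^2>0 .
\]
Hence the left side is at most $(1.9-0.9m)^2+(4.5m-1)^2+0.4m$. This is convex and below $2.95$ at both endpoints.
\end{proof}

Let $Q(a):=4a^2+(1-a)^2=(1+a)^2-4a(1-a)$. In the situation of Lemma~\ref{l:coord} we have $\cH(x,V,r)=tH$, where
\begin{equation}\label{eq:H}
H:=\omega(\mu)\sqrt{s^2Q(a)+(1+\theta)^2h^2N^2}-s(1+a)+\frac35\mu s\,a^+ .
\end{equation}

\begin{lemma}\label{l:scalar}
Let $m,s,\theta\in[0,1]$, and assume $f\ge0$ if $m\le1/3$. Then $H\le\alpha f+\chi g+\kappa N$ for some triple admissible for $m$.
\end{lemma}
\begin{proof}
The letters (a)--(d) refer to Lemma~\ref{l:adm}. For fixed $s$ and $\theta$, the function $H=H(m)$ is convex. We write $\omega=\omega(\mu)$ and note that
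\begin{equation}\label{eq:omega}
\omega\le1,\qquad 3\omega^2(1+\theta)^2\le(2+4\mu)(2-\mu)^2\le8(1+\mu),\qquad N\le1/\sqrt2 .
\end{equation}
With $\theta_0:=(1-m)(1-s)+ms$ we have $h=\theta-\theta_0$ and $a=\theta+(2m-1)(1-s)$. If $h\le0$, then
\begin{equation}\label{eq:theta0}
(1+\theta)|h|\le\theta_0-\theta(1-\theta_0)\le\theta_0 .
\end{equation}
Steps 1 and 3 below are auxiliary. Steps 2, 4, 5 and 6 cover all cases of the lemma.

\medskip\noindent{\it Step 1: if $m=0$ and $g\ge0$, then $H\le0$.}
Here $a=h=g$, and we may assume $s>0$. Put $\beta=\beta(\mu)$. After squaring and using \eqref{eq:omega}, it suffices to show that
\begin{equation}\label{eq:step1}
(2+\beta)Q(g)+16(1+\mu)g^2\,\frac{1-s}s\le3(1+g)^2-\frac{18}5\mu g(1+g).
\end{equation}
We use the following identities, the first of which relies on $s=g+\mu$:
\begin{gather*}
(1+\mu)g^2\,\frac{1-s}s=g(1-g)-\mu g\Big(\frac{1-g}s+g\Big),\\
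2Q(g)+16g(1-g)=3(1+g)^2-(1-3g)^2,\qquad Q(g)=(1-3g)^2+4g(1-g).
\end{gather*}
Since $\beta\le1$, they show that \eqref{eq:step1} follows from
\[
(1-g)\,(4\beta+3.6\mu-16\mu/s)\le8.8\,\mu g .
\]
The second factor on the left is nonpositive if $s\le0.8$ or $\mu\ge1/2$. Otherwise $g\ge0.3$ and that factor is at most $3.6\mu$, so the inequality holds again.

\medskip\noindent{\it Step 2: if $m\ge1/2$ and $h\le0$, then $H\le N/2$.}
Put $\eta=2m-1$. Then $0\le a\le1$, $Q(a)\le(1+a^2)^2$, and $a-1+\frac35\mu\le\frac35(a-1+\mu)=\frac35\eta(1-s)$. By \eqref{eq:theta0},
\[
H\le\sqrt{s^2+\theta_0^2N^2}-s+sa\Big(a-1+\frac35\mu\Big)\le\Big[\sqrt{s^2+\theta_0^2N^2}-s\Big]+\frac{\eta N}4 .
\]
As $\theta_0=(1-\eta)/2+\eta s$, the bracket is convex in $\eta$. It is at most $N/2$ at $\eta=0$, and at most $sN^2/2\le N/4$ at $\eta=1$. Hence $H\le N/2$. The triple $(0,0,1/2)$ is admissible by (a), since $W(m)\ge21/8$.

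\medskip\noindent{\it Step 3: $H(1)\le\min\{\sqrt{8/3}\,N,\ \frac{\sqrt3}2N+\frac15f^+\}$.}
Here $h=f$ and $a=1+f$. By Step 2 we may assume $f>0$. Put $\phi:=f/(1-s)\in(0,1]$. Then
\[
s^2Q(a)+(1+\theta)^2h^2N^2=s^2(2+f)^2+\phi N^2\big[2s(1+f)+(1+\theta)^2f(1-s)\big].
\]
Since $s(1+f)+f(1-s)=\theta$, the bracket is at most $\theta\max\{2,(1+\theta)^2\}$, which is at most $8/(3\omega^2)$ by \eqref{eq:omega}. Also $\mu=(1-s)(1-\phi)$, $f\le\phi$ and $1-\phi^2\le4(1-\sqrt\phi)$, so
\[
\frac35\mu sa\le0.3(1-\phi^2)N^2\le\frac{\sqrt3}2(1-\sqrt\phi)N .
\]
Therefore
\[
H(1)\le\sqrt{4s^2+\tfrac83\phi N^2}-2s+\tfrac{\sqrt3}2(1-\sqrt\phi)N .
\]
The first bound follows at once. The second follows from Lemma~\ref{l:E} with $S=2s$, $X=f/5$, $\kappa=\sqrt{3\phi}/2$ and $p=2\phi/5$, for which $E(\kappa,p)\ge8\phi/3$.

\medskip\noindent{\it Step 4: the case $h\ge0$.} We claim that
\begin{equation}\label{eq:up}
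H\le\min\Big\{\sqrt{8/3}\,mN,\ \frac{\sqrt3}2mN+\frac h5\Big\}.
\end{equation}
By Step 3 we may assume $m<1$. If $g\ge0$, Step 1 and convexity give $H\le mH(1)$, and \eqref{eq:up} follows from $mf^+\le h$. If $g<0$, then $f>0$ and $h$ vanishes at $m_*:=-g/(f-g)\le m$. As $Q(m_*)\le(1+m_*)^2$ and $\mu\le1-s$, we have $H(m_*)\le0.3m_*N^2\le\frac{\sqrt3}2m_*N$. Write $m=(1-\lambda)m_*+\lambda$ with $\lambda\in[0,1]$. Then $h=\lambda f$, and \eqref{eq:up} follows from convexity and Step 3.

For $m\ge1/5$ we use (b). For $m\le1/5$ we use (a) with $\kappa=\sqrt{8/3}\,m$, which is allowed because $W(m)\ge6m$.

\medskip
In the remaining cases $h\le0$ and $m\le1/2$. For $z\ge(1+\theta)|h|$ we have
\[
H\le\bar H(a,z):=\sqrt{s^2Q(a)+z^2N^2}-s(1+a)+\tfrac35s\,a^+ .
\]
The function $\bar H$ is jointly convex and is nondecreasing in $z\ge0$. Since $Q(a)\le(1+\frac25a)^2$ on $[0,1/2]$,
\begin{equation}\label{eq:Hbar}
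\bar H(a,z)\le\sqrt{s^2+z^2N^2}-s\le zN\qquad\text{for }0\le a\le1/2,\ z\ge0.
\end{equation}

\medskip\noindent{\it Step 5: the case $h\le0$, $m\le1/3$.}
Now $f\ge0\ge g$, so $c:=1-2s=f-g\ge0$. Also $s\le\theta\le\theta_0\le1-m$, so we may take $z=-(2-m)h$. Put
\[
J:=-U(m)g-mf=-h+\tfrac34m^2g .
\]
If $J\le0$, then $|h|\le m/4$, and \eqref{eq:Hbar} gives $\bar H(a,z)\le mN/2$. We then use (a) with $\kappa=m/2$. If $J\ge0$, we use (c), for which we must show that
\[
\bar H(a,z)\le\frac m2N+\Big(\frac43-3m\Big)\frac J{U(m)} .
\]
The quantities $a,z,J$ are affine in $\theta$, and $J$ vanishes at a point of $[s,\theta_0]$, where the inequality has just been proved. By convexity it remains to treat $\theta=s$, that is,
\[
\bar H\big(m-(1-m)c,\ (2-m)(1-m)c\big)\le\frac m2N+\Big(\frac43-3m\Big)c .
\]
The left side is convex in $m$ and the right side is affine, so we check $m=0$ and $m=1/3$. For $m=0$ the inequality follows from
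\[
\Big(s(1-c)+\frac43c\Big)^2-s^2Q(-c)-4c^2N^2=\frac89c\,(2-s)(1-3s)^2\ge0 .
\]
For $m=1/3$ we have $a=(4s-1)/3$ and $z=10c/9$. We apply Lemma~\ref{l:E} with $\kappa=1/6$ and $X=c/3$.

If $s\ge1/4$, then $c\le1/2$. We use \eqref{eq:Hbar} and take $S=s$ and $p=8c^2/9$. Then $E(\kappa,p)\ge16c^2/9\ge z^2$, as required.

If $s\le1/4$, we take $S=s(1+a)$ and $p=2/9$, so that $E(\kappa,p)=17/36$. Here $s^2Q(a)-S^2=\frac89s(1-4s)N^2\le N^2/18$. It thus suffices to have $(z^2+\frac1{18})N^2\le\frac{17}{36}N^2+X^2$. As $N^2=(1-c^2)/2$, this is the inequality $400c^4-463c^2+135\ge0$, which holds because $463^2<4\cdot400\cdot135$.

\medskip\noindent{\it Step 6: the case $h\le0$, $1/3\le m\le1/2$.}
Suppose first that $a\ge0$. Then $|h|\le m$ and $(1+\theta)|h|\le(2-m-|h|)|h|\le2m(1-m)$. By \eqref{eq:Hbar}, $H\le2m(1-m)N$. We may use (a) provided that $72m(1-m)^2\le13-5m$. The left side is at most $32/3$ on $[1/3,0.4]$ and at most $10.4$ on $[0.4,0.5]$, so this holds.

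Suppose now that $a\le0$. Then $(m,\theta)$ lies in the triangle with vertices $(\frac12,0)$, $(\frac13,\frac{1-s}3)$ and $(\frac13,0)$. As $\theta_0\le2/3$, by \eqref{eq:theta0} we may take $z=\theta_0-\theta/3$. For the triple (d), the bound $\chi_m\le17/120$ gives
\[
\alpha f+\chi g\ge X:=\chi_m(1-s)+\frac s{10}-\frac{29}{120}\theta .
\]
Since $a,z,X$ are affine in $(m,\theta)$, it suffices to prove $\bar H(a,z)\le0.36N+X$ at the vertices.

At the first two vertices, $a=0$, $z\le5/9$ and $X\ge0.06(1-s)$. Lemma~\ref{l:E} applies with $S=s$, because $E(0.36,0.06)>0.4>z^2$. At the third, take $S=s(1+a)=s(2+s)/3$. Then
\[
s^2Q(a)+z^2N^2=S^2+\frac{4+4s-s^2}9N^2,\qquad 2SX\ge pN^2\quad\text{with }p=\frac{34+41s}{360}.
\]
The function $s\mapsto E(0.36,p)$ is concave, exceeds $0.535$ at $s=0$ and exceeds $0.8$ at $s=1$. Thus $E(0.36,p)\ge0.535+0.265s>(4+4s-s^2)/9$, and Lemma~\ref{l:E} applies again.
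\end{proof}

The next lemma extends this bound to new iterates of all three types.

\begin{lemma}\label{l:vector}
Let $V=uu^\top+(1-m)\Pi$ with $m\in[0,1]$, and let $y\in\R^n$, with $y_u\ge0$ if $m\le1/3$. Let $V'\in\partial_B{\rm P}_\K(y)$ and $r'=y_+-Vy$. Then, for some triple admissible for $m$,
\[
\cH':=\cH(y,V',r')\le\alpha y_u+\chi y_v+\kappa\|\Pi y\| .
\]
\end{lemma}
\begin{proof}
If $(y,V')$ is of type (III), combine Lemmas~\ref{l:coord} and \ref{l:scalar}.

Let $(y,V')$ be of type (I) and put $D=\|\Pi y\|$. Then $r'=y_vv+m\Pi y$, $y_u,y_v\ge0$ and $D^2\le2y_uy_v$. Use convexity in $m$, and then Lemma~\ref{l:E} with $S=2y_v$, $X=y_u/5$, $p=2/5$ and $D$ in place of $N$. This gives
\[
\cH'\le m\Big(\sqrt{4y_v^2+\tfrac83D^2}-2y_v\Big)\le\min\Big\{\sqrt{8/3}\,mD,\ \frac{\sqrt3}2mD+\frac m5y_u\Big\}.
\]
The two triples used in Step 4 finish this case.

Let $(y,V')$ be of type (II), say $y=-\ell e-tv'$, and put $s=\langle v',u\rangle$. Then
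\[
(y_u,y_v,\|\Pi y\|)=(-\ell-ts,\,-\ell-t(1-s),\,tN),\qquad r'=(\ell+ts)u+t(1-m)\Pi v'.
\]
With $\varrho:=\sqrt{s^2+(1-m)^2N^2}$ we get $\|r'\|\le\ell+t\varrho$, and hence
\[
\cH'\le t\min_i\{c_i\varrho+\epsilon_i-s\}.
\]
If $m\le1/3$, then $y_u\ge0$ forces $r'=0$, so $\cH'=0$ and the zero triple works.

If $1/3\le m\le5/9$, we use $i=2$ and the triple (d). It suffices to show that
\[
1.07\varrho\le1.07s+0.36N+(\chi_m-0.024)(1-s).
\]
By convexity we need only check $m=1/3$ and $m=5/9$. There the inequality follows from Lemma~\ref{l:E} with $S=1.07s$, because
\[
E(0.36,0.117)>0.59>(1.07\cdot\tfrac23)^2,\qquad E(0.36,0.012)>0.25>(1.07\cdot\tfrac49)^2 .
\]

If $m\ge5/9$, the triple $(0,0,0.56)$ is admissible because $W(m)>2.83$. For $s\le1/2$ we have $s\le N$, so $(1.24\varrho)^2\le1.54s^2+0.31N^2\le(s+0.56N)^2$, and we use $i=1$. For $s\ge1/2$ we have $1-s\le N$, so $0.84\varrho+0.15-s\le0.38N+0.15(1-s)\le0.56N$, and we use $i=3$.
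\end{proof}

We can now prove the descent property of $L$.

\begin{proposition}\label{pr:descent}
Let $V\in\partial_B{\rm P}_\K(x)$, $V'\in\partial_B{\rm P}_\K(y)$ and $\bar V\in\mathcal V$. Put $d=y-x$, $r=x_+-\bar Vx$ and $r'=y_+-Vy$. If $r\ne0$ and $\Delta:=3\|Vd+r\|^2-4\|d\|^2\ge0$, then
\[
L(y,V',r')\le L(x,V,r)-\frac{\Delta}{15\|r\|}.
\]
\end{proposition}
\begin{proof}
Write $\cH=\cH(x,V,r)$, $\cH'=\cH(y,V',r')$ and $B=\tr(\frac23d-Vd-r)$. We must show that $B+\cH'\le\cH-\Delta/(15\|r\|)$. We argue according to the type of $(x,V)$.

\medskip\noindent{\it Type} (III). The Cauchy--Schwarz inequality gives
\[
\|\theta\Pi d+\Pi r\|^2\le(1+\theta)^2\|\Pi r\|^2+\frac{\theta(1+\theta)^2}{2+\theta}\|\Pi d\|^2,
\]
and
\[
4-\frac{3\theta(1+\theta)^2}{2+\theta}=\mu\,\frac{8+9\theta+3\theta^2}{2+\theta}\ge W(\mu).
\]
With $G=G(r)$, the definition of $\Delta$ therefore yields
\begin{equation}\label{eq:ellipsoid}
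(d_u-3r_u)^2+4d_v^2+W(\mu)\|\Pi d\|^2\le3G^2-\Delta .
\end{equation}
We have $y_u=t\theta+d_u$, $y_v=d_v-t\mu$ and $\Pi y=\Pi d$. If $\mu\le1/3$, then \eqref{eq:ellipsoid} and \eqref{eq:apriori} give $y_u\ge t\theta+3r_u-\sqrt3G\ge0$. So Lemma~\ref{l:vector} applies with $m=\mu$ and provides an admissible triple. Since $B=\frac23d_v-\frac13d_u-r_u-r_v$, we obtain
\begin{align*}
B+\cH'\le{}&\Big[\Big(\alpha-\frac13\Big)(d_u-3r_u)+\Big(\frac23+\chi\Big)d_v+\kappa\|\Pi d\|\Big]\\
&+\big[\alpha(t\theta+3r_u)-\chi t\mu\big]-2r_u-r_v .
\end{align*}
By \eqref{eq:A1}, \eqref{eq:ellipsoid} and Cauchy--Schwarz, the first bracket is at most $\omega(\mu)\sqrt{G^2-\Delta/3}$. By \eqref{eq:A2} and Lemma~\ref{l:apriori}, the second is at most $\frac35\mu r_u^+$. Hence $B+\cH'\le\cH-\omega(\mu)\Delta/(6G)$. The claim follows from $G\le2\|r\|$ and $\omega(\mu)\ge\sqrt{2/3}>4/5$.

\medskip\noindent{\it Type} (I). Here $\|d-3r\|^2=12\|r\|^2-\Delta$, so
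\[
B=-\frac13\tr(d-3r)-2\tr r\le\frac{\sqrt2}3\sqrt{12\|r\|^2-\Delta}-2\tr r\le\cH-\frac\Delta{15\|r\|}.
\]
It remains to see that $\cH'\le0$. We mark the parameters of $(y,V')$ with primes. If this pair is of type (I), then $r'=0$. If it is of type (III), then $r'=t'\mu'v'$ and $\cH'=(\omega(\mu')-1)t'\mu'\le0$. If it is of type (II), then $r'=\ell'e+t'v'$, and the choice $i=3$ gives
\[
\cH'\le\ell'+0.84\big((\sqrt2-1)\ell'+t'\big)+0.15t'-2\ell'-t'\le0 .
\]

\medskip\noindent{\it Type} (II). Here $r'=y_+$. Put $\varrho:=2\|d\|/\sqrt3$, so that $\Delta=3(\|r\|^2-\varrho^2)$. With $(\xi_1,\xi_2,\xi_3):=(1,\frac45,\frac12)$, define the sublinear functions
\[
\psi_i:=\tfrac35\big(\xi_i^2\lambda_1-(1-\xi_i)^2\lambda_2\big).
\]
If $(y,V')$ is of type (I) or (II), then $\cH'\le0$. If it is of type (III), then $r'=t'\theta'u'$ and
\[
\cH'\le\tfrac35t'\theta'\mu'=\psi_i(y)-\tfrac35t'(\xi_i-\mu')^2\le\psi_i(x)+\psi_i(d).
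\]
We have $\psi_i(x)=\epsilon_it-\frac35(2\xi_i-1)\ell\le\epsilon_it-(c_i-1)^+\ell$. By Cauchy--Schwarz,
\[
\tfrac23\tr d+\psi_i(d)\le\sqrt{\big(\tfrac23+\tfrac35\xi_i^2\big)^2+\big(\tfrac23-\epsilon_i\big)^2}\ \|d\|\le c_i\varrho,\qquad i=1,2,3 .
\]
Moreover, $c_i\varrho-(c_i-1)^+\ell\le\min\{\varrho,\ell\}+c_i(\varrho-\ell)^+$, and $\frac23\tr d\le\sqrt{2/3}\,\varrho\le\Phi(\varrho)$. In all cases it follows that $\frac23\tr d+\cH'\le\Phi(\varrho)$. All slopes of $\Phi$ are at least $0.84$, so
\[
B+\cH'\le\cH-0.84(\|r\|-\varrho)\le\cH-\frac{0.14\,\Delta}{\|r\|}.\qedhere
\]
\end{proof}

\section{A semi-smooth Newton method}\label{sec:newton}

We first prove convergence in a form which covers both \eqref{eq:main} and \eqref{eq:lcp}. The passage from a descent inequality to a summable sequence of steps follows a standard pattern; compare \cite{AB}.

\begin{proposition}\label{pr:conv}
Let $\bar b\in\R^n$ and $A\in\R^{n\times n}$ with $\|A\|\le\sigma$, where $0<\sigma<\sqrt3/2$. Then $x+A\,{\rm P}_\K(x)=\bar b$ has a unique solution $x^*$. For every $x^0$ and every choice of $V_k\in\partial_B{\rm P}_\K(x^k)$, the iteration $[\Id+AV_k]x^{k+1}=\bar b$ is well-defined and
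\begin{equation}\label{eq:rate}
\|x^k-x^*\|\le49\,C\Big(1-\frac1C\Big)^{k-1}\|x^0-x^*\|,\quad k\ge1,\qquad C:=2+\frac{330\,\sigma^2}{3-4\sigma^2}.
\end{equation}
Moreover, $\|x^{k+1}-x^*\|=O(\|x^k-x^*\|^2)$.
\end{proposition}
\begin{proof}
The map $x\mapsto\bar b-Ax_+$ is a contraction, which gives $x^*$. Since $\|AV_k\|\le\sigma$, the matrix $\Id+AV_k$ has an inverse of norm at most $1/(1-\sigma)$. So $\{x^k\}$ is well-defined and bounded, and
\begin{equation}\label{eq:error}
x^{k+1}-x^*=[\Id+AV_k]^{-1}A\,(x^*_+-V_kx^*).
\end{equation}
For $k\ge1$ put
\[
r^k:=x^k_+-V_{k-1}x^k,\qquad\rho_k:=\|r^k\|,\qquad d^k:=x^{k+1}-x^k,\qquad L_k:=L(x^k,V_k,r^k).
\]
We have $x^k+Ax^k_+-\bar b=Ar^k$ and $\sigma/(1-\sigma)<6.5$. With $L_*:=\tr(\frac23x^*-x^*_+)$, this gives
\begin{equation}\label{eq:bounds}
\|x^k-x^*\|\le6.5\rho_k,\qquad|L_k-L_*|\le\sqrt2\Big(\frac53\|x^k-x^*\|+\rho_k\Big)+5\rho_k\le22\rho_k .
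\end{equation}
In particular, $\{L_k\}$ is bounded.

Subtracting two consecutive Newton equations gives $d^k=-A(V_kd^k+r^k)$. By Lemma~\ref{l:types}, $\rho_{k+1}\le\|d^k\|$. Hence, with $\delta:=3/\sigma^2-4>0$,
\[
3\|V_kd^k+r^k\|^2-4\|d^k\|^2\ge\delta\|d^k\|^2\ge\delta\rho_{k+1}^2 .
\]
If $\rho_k>0$, Proposition~\ref{pr:descent} and the inequality $\rho_{k+1}^2/\rho_k\ge2\rho_{k+1}-\rho_k$ yield
\begin{equation}\label{eq:sum}
2\rho_{k+1}-\rho_k\le\frac{15}\delta(L_k-L_{k+1}).
\end{equation}
If $\rho_k=0$, then $d^k=0$ and both sides of \eqref{eq:sum} vanish.

Summing \eqref{eq:sum} shows that $\Sigma_k:=\sum_{j\ge k}\rho_j$ is finite. So $L_k\to L_*$ by \eqref{eq:bounds}, and summing from $k$ onwards gives
\[
\Sigma_k\le2\rho_k+\frac{15}\delta(L_k-L_*)\le C\rho_k .
\]
Thus $\Sigma_{k+1}\le(1-1/C)\Sigma_k$ and $\rho_k\le C(1-1/C)^{k-1}\rho_1$. By \eqref{eq:error} and Lemma~\ref{l:types}, $\rho_1\le\|x^1-x^0\|\le7.5\|x^0-x^*\|$. Together with \eqref{eq:bounds}, this proves \eqref{eq:rate}. The last assertion follows from \eqref{eq:error} and Lemma~\ref{l:semi}.
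\end{proof}

Our main result follows.

\begin{theorem}\label{th:main}
Let $b\in\R^n$ and let $T\in\R^{n\times n}$ be nonsingular with
\[
\sigma:=\|T^{-1}\|<\frac{\sqrt3}2 .
\]
For every $x^0\in\R^n$ and every choice of the matrices $V_k$, the sequence \eqref{eq:newton} is well-defined and converges to the unique solution $x^*$ of \eqref{eq:main}. It satisfies \eqref{eq:rate}, and the convergence is Q-quadratic.
\end{theorem}
\begin{proof}
Apply Proposition~\ref{pr:conv} with $A=T^{-1}$ and $\bar b=T^{-1}b$.
\end{proof}

\begin{remark}
For $\sigma>1/2$ the error need not decrease at every step, so \eqref{eq:rate} cannot be replaced by a contraction estimate as in \cite{BFNP}. Indeed, let $T=-\Id/\sigma$, $b=e/\sigma$ and $x^0=\varepsilon e$ with $\varepsilon>0$. Then $x^*=-e$ and $x^1=-e/(1-\sigma)$. The ratio $\|x^1-x^*\|/\|x^0-x^*\|$ tends to $\sigma/(1-\sigma)>1$ as $\varepsilon\to0$.
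\end{remark}

Exchanging $\K$ and $-\K$ gives a second condition, suited to positive definite matrices.

\begin{theorem}\label{th:pd}
The conclusions of Theorem~\ref{th:main} also hold if $T+\Id$ is nonsingular and $\sigma:=\|(T+\Id)^{-1}\|<\sqrt3/2$. This is the case if $T$ is symmetric positive definite and
\[
\|T^{-1}\|<3+2\sqrt3=6.46\ldots.
\]
\end{theorem}
\begin{proof}
Moreau's decomposition $x_+=x+(-x)_+$ shows that $x$ solves \eqref{eq:main} if and only if $z=-x$ solves $z_++\widetilde Tz=b$, where $\widetilde T:=-(T+\Id)$. It also shows that $\Id-V_k\in\partial_B{\rm P}_\K(-x^k)$. As $(\Id-V_k)+\widetilde T=-(V_k+T)$, the sequence $\{-x^k\}$ is a Newton sequence for the new equation, and Theorem~\ref{th:main} applies to it. For symmetric positive definite $T$ we have $\sigma=\|T^{-1}\|/(1+\|T^{-1}\|)$, which gives the last claim.
\end{proof}

The next example shows that, for $n\ge3$, the constant $\sqrt3/2$ in Theorem~\ref{th:main} is optimal and the inequality must be strict. By the preceding proof, the same is true of the first condition in Theorem~\ref{th:pd}.

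\begin{example}\label{ex:sharp}
Identify $\R^3$ with $\R\times\mathbb C$ and let $\zeta:=(1+2\sqrt2\,i)/3$, so that $|\zeta|=1$. For $\rho\in[0,1]$ put $x^k:=(\rho,\zeta^k)$. Let $V_k\in\partial_B{\rm P}_\K(x^k)$ be the matrix of type (III) with $w=\zeta^k$ and $\theta=(1+\rho)/2$. Since ${\rm Re}\,\zeta=1/3$,
\[
V_kx^{k+1}=\Big(\frac\rho2+\frac16,\ \gamma\zeta^{k+1}\Big),\qquad\gamma:=\frac{1+\rho}2+\frac\rho3\bar\zeta .
\]
Define $T(x_1,x_2):=(2x_1,-\gamma x_2)$ and $b:=(\frac52\rho+\frac16,0)$. Then $[V_k+T]x^{k+1}=b$ for all $k$, and $\{x^k\}$ does not converge. We have $\|T^{-1}\|=1/|\gamma|$, which equals $\sqrt3/2$ for $\rho=1$ and equals $2$ for $\rho=0$.

Thus the method can fail for every value of $\|T^{-1}\|$ in $[\sqrt3/2,1)$, although in this range it is well-defined and \eqref{eq:main} has a unique solution. For values above $\sqrt3/2$ we have $\rho<1$. Then ${\rm P}_\K$ is differentiable at every $x^k$, so no rule for selecting $V_k$ avoids the failure. For $n>3$, extend $T$ by the block $2\,\Id$ and the vectors by zeros.
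\end{example}

Some restriction on a symmetric positive definite $T$ is also needed, contrary to the conjecture in \cite[Sections 4 and 5]{BFNP}. The corresponding fact for the orthant is due to \cite{ABH22}.

\begin{example}\label{ex:spd}
Let
\[
T=\frac1{12}\begin{bmatrix}12&36&-26\\36&120&-80\\-26&-80&57\end{bmatrix},\qquad
b=\frac1{12}\begin{bmatrix}36\\132\\-80\end{bmatrix}.
\]
The leading principal minors of $12T$ are $12$, $144$ and $48$, so $T$ is positive definite. Consider
\[
x^0=(7,3,6),\qquad x^1=(0,1,0),\qquad x^2=\tfrac1{127}(-263,255,54).
\]
The points $x^0$ and $-x^2$ are interior to $\K$. The projection is differentiable at all three points, with
\[
V_0=\Id,\qquad V_1=\frac12\begin{bmatrix}1&1&0\\1&1&0\\0&0&1\end{bmatrix},\qquad V_2=0 .
\]
Multiplying out gives $[V_0+T]x^1=[V_1+T]x^2=[V_2+T]x^0=b$, so the method cycles. Every starting point interior to $\K$ or to $-\K$ enters this cycle after one step. The starting point $T^{-1}b$ used in the experiments of \cite{BFNP} is $x^0$ itself.
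\end{example}

\section{Application to the linear second order cone complementarity problem}\label{sec:lcp}

As in \cite[Section 3]{BFNP}, we fix $\tau>0$ and associate with \eqref{eq:lcp} the equation
\begin{equation}\label{eq:lcpeq}
[\tau M-\Id]\,{\rm P}_\K(x)+x=-\tau q
\end{equation}
and its Newton iteration
\begin{equation}\label{eq:lcpnewton}
\big[[\tau M-\Id]V_k+\Id\big]x^{k+1}=-\tau q,\qquad V_k\in\partial_B{\rm P}_\K(x^k).
\end{equation}
The next theorem improves the constants $1/2$ and $3$ in \cite[Theorems 4 and 6]{BFNP}.

\begin{theorem}\label{th:lcp}
Let $q\in\R^n$, $M\in\R^{n\times n}$ and $\|\tau M-\Id\|\le\sigma$, where $0<\sigma<\sqrt3/2$. For every $x^0$, the sequence \eqref{eq:lcpnewton} is well-defined, converges Q-quadratically to the unique solution $x^*$ of \eqref{eq:lcpeq}, and satisfies \eqref{eq:rate}. The point ${\rm P}_\K(x^*)$ solves \eqref{eq:lcp}. If $M$ is symmetric positive definite and
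\[
\|M\|\,\|M^{-1}\|<7+4\sqrt3=13.92\ldots,
\]
then the hypothesis holds with $\tau=2/(\lambda_{\max}(M)+\lambda_{\min}(M))$.
\end{theorem}
\begin{proof}
Apply Proposition~\ref{pr:conv} with $A=\tau M-\Id$ and $\bar b=-\tau q$. Equation \eqref{eq:lcpeq} reads $\tau(Mx^*_++q)=(-x^*)_+$. By Moreau's decomposition this vector lies in $\K$ and is orthogonal to $x^*_+$, so $x^*_+$ solves \eqref{eq:lcp}. Finally, with $\nu=\|M\|\|M^{-1}\|$ and the stated $\tau$, we have $\|\tau M-\Id\|=(\nu-1)/(\nu+1)$. This is less than $\sqrt3/2$ exactly when $\nu<7+4\sqrt3$.
\end{proof}

\section{Final remarks}\label{sec:final}

Theorem~\ref{th:main} and Example~\ref{ex:sharp} determine, for every $n\ge3$, which bounds on $\|T^{-1}\|$ guarantee global convergence of \eqref{eq:newton}. We have not tried to optimize the constants in \eqref{eq:rate}.

We do not claim that the constants $3+2\sqrt3$ and $7+4\sqrt3$ are optimal, since the matrix in Example~\ref{ex:sharp} is not symmetric. The inverse of the matrix in Example~\ref{ex:spd} has trace $148$. So the best bound on $\|T^{-1}\|$ for symmetric positive definite $T$ lies between $3+2\sqrt3$ and $148$, and its exact value is open. Our proof also relies on the geometry of a single second order cone. It does not determine the optimal constants for products of such cones or for the semidefinite cone.

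\end{document}
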